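# Irreversible Spatial Birth-and-Death Processes with Non-Gibbsian Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every dimension $d\ge2$ we construct a translation invariant spatial birth-and-death process of finite range whose unique equilibrium distribution is not Gibbs, in the sense that it has no quasilocal energy. The death rate is 1, the birth rate is arbitrarily close to 1, and the total influence of a point is arbitrarily small. On a lattice, the same construction gives spin-flip systems with strictly positive rates and a non-Gibbsian equilibrium. These systems contain an open set in the space of translation invariant systems of a suitable large range.

## 1 Introduction

Suppose that points are born and die at rates which depend only on the points nearby. A basic problem is to describe the equilibrium of such a system. Berthelsen & Møller (2002) study this problem for both reversible and irreversible spatial jump processes. Under detailed balance the equilibrium is a Gibbs point process, whose conditional intensity is the ratio of the birth and death rates. They also obtain Gibbs densities from certain irreversible birth-and-catastrophe processes. Their thinning construction, which extends that of Kendall & Møller (2000), makes sense for any bounded birth rate. This suggests the question whether local rates always produce a Gibbs process.

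For lattice systems the question is old. Lebowitz & Schonmann (1988) conjectured that equilibria without detailed balance are commonly non-Gibbsian. The opposite expectation, for spin-flip rates bounded away from zero, goes back to Liggett (1985, Open Problem IV.7.5); see van Enter, Redig & Verbitskiy (2008, Section 6). Künsch (1984) showed, for positive local rates, that if one translation invariant equilibrium is Gibbs then so are the others. Maes & Netočný (2002) proved the Gibbs property by a space-time expansion, for interactions which are sufficiently weak in relation to their range. Non-Gibbsian equilibria are known for the voter model (Lebowitz & Schonmann 1988), for a cluster dynamics (Martinelli & Scoppola 1991), and for cellular automata with one-sided noise (Fernández & Toom 2003). These examples have forbidden transitions or non-local moves. We know of no earlier example with single births and deaths at strictly positive, translation invariant rates of finite range.

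We give such examples for all $d\ge2$, both in the continuum and on a lattice (Theorem 1). They satisfy the standard contraction condition for exponential ergodicity with an arbitrarily small constant. On the lattice, the Gibbs property also fails for every sufficiently small translation invariant perturbation within a fixed range (Theorem 2).

The idea is to condition on a periodic configuration at time 0. Backwards in time this pattern fades, so its amplitude can serve as a clock. When the clock shows a certain value, births are slightly encouraged on the crests of a faint density wave of twice the period. The most likely histories therefore contain such a wave, and the wave has two possible phases. We show that its phase is carried over arbitrarily long distances.

Hidden phase transitions are a familiar cause of non-Gibbsianness for transformed measures (van Enter, Fernández & Sokal 1993) and for transient states (van Enter, Fernández, den Hollander & Redig 2002). Competing histories also cause singularities in macroscopic large deviation functionals (Bertini et al. 2010). Here the transition must be established in a stationary state, at a fixed finite range, and with control of the infinite past. We combine coarse graining of the kind used for Kac potentials (Cassandro & Presutti 1996), a variant of the clan of ancestors (Ferrari, Fernández & Garcia 2002), and the shift argument of Dobrushin (1968).

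Section 2 defines the processes and states the main result. Section 3 gives the birth rate and analyses the equilibrium density. Section 4 compares this density at four configurations and proves the main result. Section 5 treats perturbations.

## 2 Spatial birth-and-death processes

### 2.1 The continuous case and the lattice case

Fix integers $d\ge2$ and $q\ge2$. We treat two cases together.

- In the *continuous case*, $S=\mathbb R^d$, $\lambda$ is Lebesgue measure, and $\nu$ is the unit rate Poisson process.
- In the *lattice case*, $S=(q^{-1}\mathbb Z)\times\mathbb Z^{d-1}$, a rescaled copy of $\mathbb Z^d$. The measure $\lambda$ gives mass $1/q$ to each site, and under $\nu$ the sites are independently occupied with probability $1/q$.

A configuration is a locally finite subset of $S$. We write $\nu_V$ for the restriction of $\nu$ to $V$, $|\cdot|$ for the maximum norm of a vector, and $Q_r=[-r/2,r/2)^d$.

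Let $\beta(x,\xi)$ be a measurable function of a configuration $x$ and a point $\xi$, and let $0<\alpha<1$.

**Conditions:**

(i) $\beta$ is translation invariant and has finite range.

(ii) $1\le\beta\le1+\alpha$.

(iii) $|\beta(x\cup\zeta,\xi)-\beta(x,\xi)|\le\iota(\zeta-\xi)$ for a function $\iota$ with $\int\iota\,d\lambda\le\alpha$.

The process is obtained by thinning. *Proposals* $(\xi,t)$ are born according to a Poisson process of intensity $q\lambda(d\xi)dt$, and they carry independent uniform marks $U\in[0,1]$. In the continuous case their lifetimes are independent and $\mathrm{Exp}(1)$. In the lattice case a proposal lives until the next proposal at the same site. A proposal is accepted if
$$qU\le\beta(X_{t-},\xi),\tag{1}$$
and $X_t$ consists of the accepted proposals alive at time $t$.

**Remarks:**

(a) In the continuous case the birth rate is $\beta$ and the death rate is 1. In the lattice case $X$ is a spin-flip system, with birth rate $\beta/q>0$ and death rate $1-\beta/q>0$.

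(b) Run two copies with the same proposals. Discrepancies disappear at rate 1, and by (iii) each creates new ones at total rate at most $\alpha$. A bound on their intensity therefore decays like $e^{-(1-\alpha)t}$. As is well known, this gives a unique equilibrium $\kappa$ and a stationary version of $X$ which is a function of the past proposals (Liggett 1985, Garcia & Kurtz 2006). The same estimate applies to the gap between the upper and lower processes of dominated coupling from the past.

### 2.2 The Gibbs condition

We call $\kappa$ *Gibbs* if the following holds for every bounded box $V$. Given the configuration $z$ outside $V$, the configuration $y$ in $V$ has density proportional to $\exp(-H_V(y|z))$ with respect to $\nu_V$. Moreover, the energy is quasilocal: for each $k$ there are a function $\tau(r)\to0$ and a non-increasing $\psi\ge0$ with $\int\psi(|\zeta|)d\zeta<\infty$ such that
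$$|H_V(y|z)-H_V(y|z\cap Q_r)|\le\tau(r)+\sum_{\zeta\in z\setminus Q_r}\psi(|\zeta|)\tag{2}$$
for all large $r$, all $y$ with at most $k$ points, and almost all $z$. The two energies may also both be infinite.

On the lattice this includes the Gibbs measures of all absolutely summable potentials, with interactions of any order. In the continuum it includes finite range Markov point processes, and pair interactions whose tails have a decreasing integrable bound.

**Theorem 1.** *For each $d\ge2$ there is an integer $q$ with the following property. For every $0<\alpha<1$, in both the continuous case and the lattice case, there is a function $\beta$ satisfying (i)–(iii) whose equilibrium distribution is not Gibbs.*

## 3 A process with a hidden phase transition

### 3.1 Description and construction

We choose three parameters in order. First $\varepsilon$ is the reciprocal of a large integer depending only on $d$. Next $\delta>0$ is sufficiently small given $\varepsilon$ and $\alpha$. Finally $R$ is a sufficiently large odd integer. Put
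$$\rho=\varepsilon^5,\quad q=1/\rho,\quad \gamma=\varepsilon^{d+11},\quad \theta=\sqrt{\varepsilon\rho\delta},\quad n=R^d,\quad J=\rho\delta n,$$
and let $\ell$ be the least odd integer with $\ell\ge\varepsilon R$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $d$ and may change from line to line. The positive constants $c_1,c_2$ may also depend on $\varepsilon$, but not on $\delta$ or $R$.

Write $\langle w\rangle=\max(-1,\min(1,w))$, and let $g(a)=(1-|a-3/4|/\rho)_+$ for complex $a$. Define
$$a(x,\xi)=\frac2n\sum_{\zeta\in x\cap(\xi+Q_R)}e^{2\pi\mathrm i(\zeta_1-\xi_1)},$$
$$h(x,\xi)=\Bigg[\frac1n\sum_{u\in Q_R\cap\mathbb Z^d}\Bigg\langle\frac1{\theta\ell^d}\sum_{\zeta\in x\cap(\xi+u+Q_\ell)}\cos\pi(\zeta_1-\xi_1)\Bigg\rangle\Bigg]_+ .$$
Here $a$ is the clock and $h$ detects the wave. We take
$$\beta=1+\delta f,\qquad f(x,\xi)=g(a(x,\xi))\,h(x,\xi).\tag{3}$$

We have $0\le f\le1$, and $f$ depends only on $x\cap(\xi+Q_{2R})$. Adding one point changes $f$ by at most $(2/\rho+1/\theta)/n$. The integral in (iii) is thus at most $2^d\delta(2/\rho+1/\theta)$, which tends to 0 with $\delta$. Hence (i)–(iii) hold.

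Divide space into *blocks* $B_i=Ri+Q_R$, $i\in\mathbb Z^d$. We identify a block with its index, and call two blocks adjacent if their indices have distance 1. A block may be filled with one of three patterns:
$$\text{type }+:\ \{\zeta\in\mathbb Z^d:\zeta_1\text{ even}\},\qquad \text{type }-:\ \{\zeta\in\mathbb Z^d:\zeta_1\text{ odd}\},$$
$$\text{neutral}:\ \{\zeta\in\mathbb Z^d:\zeta_2\text{ even}\}.$$
Since $R$ is odd, translation by $Re_1$ exchanges the first two patterns and preserves the third.

Let $L\ge10$, $L'\ge L+10$ and $\Lambda=\bigcup_{|i|\le L'}B_i$. For $b\in\{+,-\}$ we define configurations $x_0^b$ and $x_1^b$ in $\Lambda$. In both, the blocks with $L<|i|\le L'$ have type $b$. The blocks with $|i|\le L$ are neutral, except that block 0 has type $-$ in $x_0^b$, and block $e_1$ has type $+$ in $x_1^b$.

Let $\phi$ be the equilibrium density of $X_0\cap\Lambda$ with respect to $\nu_\Lambda$, in the version (5) below. The main step is the following.

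**Proposition 1.** *For all such $L$ and $L'$,*
$$\phi(x_0^+)\le\tfrac1{10}\,\phi(x_1^+)\qquad\text{and}\qquad\phi(x_1^-)\le\tfrac1{10}\,\phi(x_0^-).$$

Thus the relative probability of two fixed local patterns is reversed by a change arbitrarily far away.

### 3.2 The equilibrium density

Call a proposal *sure* if $qU\le1$, and *doubtful* if $1<qU\le1+\delta$. Let $Y_t$ consist of the sure proposals alive at time $t$, so that $Y_t\sim\nu$. *Column $i$* is the history up to time 0 of the marked proposals in $B_i$.

Call a proposal *forced* if it lies in $\Lambda$ and is either born in $[-1,0]$ or alive at time 0. Define a process $\tilde X$ by accepting a forced proposal exactly when it is sure, and applying (1) with $\tilde X$ to all other proposals. It agrees with $X$ until the first forced birth, and $\tilde X_0\cap\Lambda=Y_0\cap\Lambda$.

Give a forced proposal $(\xi,t)$ the weight
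$$1+\delta f(\tilde X_{t-},\xi)\ \text{ if it is sure},\qquad 1-\frac{\delta f(\tilde X_{t-},\xi)}{q-1}\ \text{ otherwise}.$$
Let $W_i$ be the product of the weights in column $i$, and $W=\prod_iW_i$.

Let $\mathbb P_x$ be the law of the proposals given $Y_0\cap\Lambda=x$. In the continuous case, this replaces the sure proposals alive in $\Lambda$ at time 0 by the points of $x$, with independent $\mathrm{Exp}(1)$ ages. In the lattice case it conditions the last mark at each site of $\Lambda$. The columns are independent under $\mathbb P_x$. For $t\le0$, the intensity measure of $Y_t$ is $\lambda$ outside $\Lambda$, and in $\Lambda$ it is
$$e^t\sum_{\zeta\in x}\delta_\zeta+(1-e^t)\lambda,\tag{4}$$
where $\delta_\zeta$ is a point mass.

Given the positions and lifetimes of the proposals, the acceptance decisions are made in order of birth. The product $W$ is the likelihood ratio between these decisions for $X$ and for $\tilde X$. Hence
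$$\mathbb P(X_0\cap\Lambda\in dx,\ X_0\setminus\Lambda\in F)=\mathbb E_x[W;\ \tilde X_0\setminus\Lambda\in F]\,\nu_\Lambda(dx),\qquad \phi(x)=\mathbb E_xW.\tag{5}$$

We prove the first inequality of Proposition 1. The second follows by exchanging the signs and reversing the shift in Section 4.2. In the rest of Section 3, $\eta$ denotes $x_0^+$ or $x_1^+$, and $T_\xi$ is the birth time of $\xi\in\eta$. The variables $e^{T_\xi}$ are independent and uniform on $(0,1)$, so $\mathbb E_\eta\, g(e^{T_\xi})=\rho$.

### 3.3 Clusters of ancestors

This section controls the dependence of $W$ on the distant past. Put
$$t_0=\log(3/4),\qquad I=[t_0-4\rho,\ t_0+4\rho],\qquad Z=\{(\xi,t):\operatorname{dist}(\xi_1,\mathbb Z)\le\rho,\ t\in I\}.$$
For $k\ge0$ let $I_k=(-(k+1)n,-kn]$. We call $B_i\times I_k$ the *cell* $(i,k)$, at *level* $k$. It is *spanned* if some proposal in column $i$ is alive throughout $I_k$.

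The cell is *good* if the following conditions hold, and *bad* otherwise.

**(G1)** No cell $(i,k')$ with $|k'-k|\le1$ is spanned.

**(G2)** At each $t\in I_k$, at most $\gamma n$ doubtful proposals are alive in $B_i$. Furthermore, for each such $t$, all boxes $Q\subseteq B_i$, and both $\chi(\zeta)=\cos\pi\zeta_1$ and $\chi(\zeta)=e^{2\pi\mathrm i\zeta_1}$,
$$\Big|\sum_{\zeta\in Y_t\cap Q}\chi(\zeta)-e^t\sum_{\zeta\in\eta\cap Q}\chi(\zeta)\Big|\le\gamma n.$$

**(G3)** If $k=0$ and $B_i\subseteq\Lambda$, then column $i$ has these properties:

- It has at most $4qn$ forced proposals, of which at most $4n$ are sure.
- Apart from the points of $\eta$, it has at most $50q\rho^2n$ proposals born in $Z$, of which at most $50\rho^2n$ are sure.
- For each box $Q\subseteq B_i$, the sum of $g(e^{T_\xi})-\rho$ over the points of $\eta\cap Q$ with a given parity of $\xi_1$ has absolute value at most $\gamma n$.

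Goodness is determined by column $i$ alone. It is preserved when the column and its pattern are translated by $Re_1$.

Two bad cells $(i,k)$ and $(j,l)$ are *linked* if $|i-j|\le3$ and $|k-l|\le1$. The resulting connected components are called *clusters*. A cluster is *attached* if it has a cell at level 0 or 1. Its *shadow* is the set of blocks in which it has a cell. Let $\Sigma$ be the union of the shadows of the attached clusters.

**Lemma 1.** *All clusters are $\mathbb P_\eta$-almost surely finite, and $\mathbb P_\eta(A\subseteq\Sigma)\le e^{-c_2n|A|}$ for every finite set $A$ of blocks.*

*Proof.* We first show that for every finite set $E$ of cells,
$$\mathbb P_\eta(\text{all cells in }E\text{ are bad})\le e^{-c_1n|E|}.\tag{6}$$
By independence we may consider a single column.

For fixed $t$ and $Q$, each quantity in (G2) and (G3) is composed of Poisson integrals and sums of independent bounded variables, or is dominated by such a quantity. By (4), the mean of the difference in (G2) is $O(n/R)$. The mean number of doubtful proposals is at most $2\delta n$. The part of $Z$ over $B_i$ has measure at most $24\rho^2n$. Bernstein's inequality therefore bounds each failure probability exponentially in $n$, at a rate depending only on $d$ and $\varepsilon$.

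To make the bound uniform, use a grid of mesh 1 in space and $1/R$ in time. There are polynomially many grid choices. The rounding errors are bounded by counts with mean $O(qn/R)$, to which the same inequality applies.

Next, $l$ prescribed cells of the column are all spanned with probability at most $(Cqne^{-n})^l$. On the lattice these events are independent, and each has probability at most $qne^{-n}$. In the continuum, divide the ordered list of cells into groups spanned by distinct proposals. There are at most $2^l$ divisions, and the mean number of proposals spanning a group of $j$ cells is at most $(q+1)ne^{-jn}$. The factorial moment bound gives the claim.

If $k\ge1$ and (G1) holds, then every proposal alive during $I_k$ was born in $I_k\cup I_{k+1}$ and is unaffected by the conditioning. Failure of (G2) then implies an exponentially unlikely event $F_k$, determined by the unconditioned proposals born in these two intervals. The events $F_k$ with $k$ of a given parity are independent.

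If $|E|\ge2$ and all its cells are bad, then at least $|E|/6$ of them fail (G1), or satisfy $F_k$ with $k$ even, or satisfy $F_k$ with $k$ odd. A union bound gives (6). The case $|E|=1$ follows directly from the estimates above.

At most $C^m$ connected sets of $m$ cells contain a given cell, so (6) shows that clusters are finite. Likewise, at most $C^m$ such sets meet both a given column and level 0 or 1. If $A\subseteq\Sigma$, there are distinct attached clusters of total size at least $|A|$, each meeting a different assigned column of $A$. With $p=e^{-c_1n}$, this has probability at most
$$p^{|A|/2}\Big(1+\sum_{m\ge1}C^mp^{m/2}\Big)^{|A|}\le(2\sqrt p)^{|A|}.\qquad\square$$

**Lemma 2.** *If all clusters are finite, the rules for $\tilde X$ have a unique solution. The weight $W_i$ is determined by the columns within distance 1 of $i$, together with the columns within distance 3 of the shadows of those attached clusters which come within distance 2 of $i$. If $\operatorname{dist}(i,\Sigma)>2$, then $W_i$ can be computed with $Y$ in place of $\tilde X$.*

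*Proof.* Call an unforced proposal born in $(i,k)$ *suspect* if some cell $(j,k)$ with $|j-i|\le1$ is bad. All such bad cells lie in one cluster, to which we assign the proposal.

Consider an unforced proposal $(\xi,t)$ which is not suspect. Any solution differs from $Y$ only by doubtful proposals. Either $t<-1$, or $\xi\notin\Lambda$ and at most half of $\xi+Q_R$ lies in $\Lambda$. In both cases (G2) gives $|a|\le1/2+O(\gamma)$, so $f=0$. Thus every proposal which is not suspect is accepted exactly when it is sure.

Suppose that a suspect in column $i'$ is alive at some time in $I_k$. Then its cluster has a cell $(j,l)$ with $|j-i'|\le1$ and $l\in\{k,k+1\}$, because all the cells which it spans are bad. It follows that the decision for a suspect involves no suspects from other clusters. The finitely many suspects of each cluster can therefore be decided in order of birth. This uses only columns within distance 3 of its shadow.

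Finally, suppose that the weight of a forced proposal born in $(i,k)$ involves a suspect. The cluster of that suspect has a cell at level $k$ or $k+1$ within distance 2 of $i$. If $k=0$, the cluster is attached. If $k\ge1$, the forced proposal lives until time 0, so $(i,0),\dots,(i,k)$ all fail (G1). The cluster then contains $(i,0)$. $\square$

**Remark:**

(c) In the continuous case, $\phi$ is continuous at $\eta$ under small displacements of the points. Indeed, keep their ages and all other proposals fixed. Nothing changes before the first forced birth, and after it only finitely many decisions affect $W$. The windows in (3) have faces at half-integer offsets from $\xi$, whereas $\eta\subset\mathbb Z^d$. So almost surely no relevant point lies on a face, and no comparison (1) is an equality. Dominated convergence applies, since each of the finitely many weights is at most $1+\delta$ and their number has Poisson tails.

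### 3.4 The effective energy

We now approximate $W$ by the weight of a static model. Call $u\in B_i\cap\mathbb Z^d$ *inner* if $u+Q_\ell\subseteq B_i$. All but a fraction $O(\varepsilon)$ of the integer points are inner. Put
$$m(u,t)=\ell^{-d}\sum_{\zeta\in Y_t\cap(u+Q_\ell)}\cos\pi\zeta_1 .$$

By convention, blocks outside $\Lambda$ have type $+$. For inner $u$, set $s(u)=\langle m(u,t_0)/\theta\rangle$ in a neutral block, and $s(u)=\pm1$ in a block of type $\pm$. Set $s(u)=0$ at all other integer points. For $\xi\in\mathbb Z^d$ define
$$\sigma(\xi)=\frac1n\sum_{u\in(\xi+Q_R)\cap\mathbb Z^d}s(u).$$
Then
$$|\sigma|\le1,\qquad|\sigma(\xi)-\sigma(\xi')|\le C|\xi-\xi'|/R.\tag{7}$$

An inner point $u$ is *unstable* if $\sup_{t\in I}|m(u,t)-m(u,t_0)|>\varepsilon\theta$. A block is *rough* if it is neutral and contains more than $\varepsilon n$ unstable points.

A column is *favourable* if its cells at levels 0 and 1 are good. For a neutral block we require in addition that it is not rough and that $s=1$ at all its inner points.

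**Lemma 3.** *Under $\mathbb P_\eta$, a block is rough with probability at most $e^{-cJ/\varepsilon}$. A column is favourable with probability at least $e^{-C\varepsilon J}$.*

*Proof.* Consider a neutral block and a fixed $t\in I$. The variable $\ell^d(m(u,t)-m(u,t_0))$ has mean $O(\ell^{d-1})$ and variance $O(\rho\ell^d)$. It is composed of independent bounded terms and, in the continuum, a Poisson integral. Since $\varepsilon\theta\le\rho$, Bernstein's inequality gives
$$\mathbb P_\eta(u\text{ is unstable})\le\exp(-c\varepsilon^2\theta^2\ell^d/\rho).$$
Here we use a time grid of mesh $1/R$. The probability of more than $\varepsilon\theta\ell^d/4$ jumps in the window during one grid interval is superexponentially small in $n$.

In a rough block, some residue class modulo $\ell\mathbb Z^d$ contains at least $\varepsilon n/\ell^d$ unstable points. Their windows are disjoint, so these events are independent. There are at most $n2^{C\varepsilon^{-d}}$ choices of the class and the points. The probability of roughness is therefore at most
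$$\exp(-c\varepsilon^3\theta^2n/\rho)=e^{-cJ/\varepsilon}.$$

By (4), the intensity of $Y_{t_0}$ contains the term $\lambda/4$. Replace this term in the block by $(1+16\theta\cos\pi\zeta_1)\lambda(d\zeta)/4$. The new Poisson or Bernoulli law has relative entropy $O(\theta^2n)=O(\varepsilon J)$. Under the new law, $m(u,t_0)$ has mean $2\theta+O(1/\ell)$. Hence $s=1$ at all inner points with probability tending to 1 as $R\to\infty$.

The entropy inequality shows that this event has probability at least $e^{-C\varepsilon J}$ under the original law. Roughness and badness have much smaller probabilities, by the first part and (6). For a block of type $\pm$, (6) alone suffices. $\square$

Let $\mu_i=1/4$ for a neutral block and $\mu_i=1/2$ otherwise. Define the *deficit*
$$D_i=\frac{\mu_i}{n}\sum_{\xi\in B_i\cap\mathbb Z^d}\begin{cases}1-|\sigma(\xi)|&\text{if }i\text{ is neutral},\\ 1-[\pm\sigma(\xi)]_+&\text{if }i\text{ has type }\pm.\end{cases}$$
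Note that $D_i\ge0$. Call block $i$ *regular* if $|i|<L'$, $\operatorname{dist}(i,\Sigma)>2$, and no block within distance 1 of $i$ is rough. Let $N_i$ be the number of sure forced proposals in column $i$.

**Lemma 4.** *For a regular block,*
$$\log W_i=J(\mu_i-D_i)+O(\varepsilon J).\tag{8}$$
*If only the requirement on rough blocks fails, then $\log W_i\le J$. For every block $\log W_i\le\delta N_i$, and $\log W_i\ge-C\delta n$ if $(i,0)$ is good.*

*Proof.* The last sentence follows from the definition of the weights and (G3).

Suppose that $|i|<L'$ and $\operatorname{dist}(i,\Sigma)>2$. By Lemma 2 we may replace $\tilde X$ by $Y$. For each forced proposal $(\xi,t)$ in the column, (G1) and (G2) give
$$a(Y_{t-},\xi)=e^te^{-2\pi\mathrm i\xi_1}+O(\gamma).$$
Thus $f=0$ unless $(\xi,t)\in Z$. By (G3), the proposals other than the points of $\eta$ contribute $O(\rho^2\delta n)$ to $\log W_i$. Since $g$ has Lipschitz constant $1/\rho$, we obtain
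$$\log W_i=\delta\sum_{\xi\in\eta\cap B_i}g(e^{T_\xi})\,h(Y_{T_\xi-},\xi)+O(\varepsilon J).\tag{9}$$
Using $h\le1$ and (G3), this is at most $J$.

Now suppose that $i$ is regular. In a block of type $\pm$ within distance 1 of $i$, (G2) gives $\langle m(u,t)/\theta\rangle=\pm1$ for all inner $u$ and $t\in I$. In a neutral block within distance 1, this quantity is within $\varepsilon$ of $s(u)$ except at $O(\varepsilon n)$ points. Hence, whenever $g(e^{T_\xi})>0$,
$$h(Y_{T_\xi-},\xi)=[(-1)^{\xi_1}\sigma(\xi)]_++O(\varepsilon).$$
Divide $B_i$ into $\varepsilon^{-d}$ equal boxes. By (7) and (G3), we can replace $g(e^{T_\xi})$ in (9) by $\rho$, with total error $O(\varepsilon J)$. Summing over the pattern in $B_i$ and using (7) again gives (8). $\square$

## 4 Comparison of equilibrium densities

Throughout Sections 4.1 and 4.2, let $\eta=x_0^+$ and $\eta'=x_1^+$.

### 4.1 Contours

Consider columns $\omega$ drawn from $\mathbb P_\eta$. Give block $i$ the *label* $+$ or $-$ if it is neither rough nor in $\Sigma$, and $\sigma$ has that strict sign at all integer points within distance 1 of $B_i$. Give all other blocks the label 0. The labels have the following properties.

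- Blocks with labels $+$ and $-$ are never adjacent.
- A block of type $\pm$ cannot have label $\mp$, as is seen by evaluating $\sigma$ at its centre.
- A block with $|i|\ge L+2$ has label $+$ unless it belongs to $\Sigma$.
- A regular block with label 0 has $D_i\ge c$. Indeed, by (7), $|\sigma|\le1/2$ on a fixed fraction of it.

Call a block *deep $+$* or *deep $-$* if all blocks within distance 5 have that label. A *contour* is a connected component of the blocks which are not deep. Each block of a contour $\Gamma$ is within distance 5 of a block with label 0, whose whole 5-neighbourhood lies in $\Gamma$. So $\Gamma$ contains at least $11^{-d}|\Gamma|$ blocks with label 0.

Let $A$ be a component of $\mathbb Z^d\setminus\Gamma$. Its blocks adjacent to $\Gamma$ are deep, and we claim that they have a common sign. We use the parity argument of Timár (2013). Mark the edges between $\Gamma$ and the deep $+$ blocks of $A$. Every triangle contains an even number of marked edges. Triangles generate the cycle space of our adjacency graph, so the same holds for every cycle. If both signs occurred, we could pass from $\Gamma$ into $A$ at a $+$ block and return at a $-$ block. This would give a cycle with exactly one marked edge, so the claim follows. We call the common sign the *sign of $A$*.

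Let $\mathcal U$ be the component of block 0 among the blocks which are not deep $+$. Outside a bounded region, all these blocks lie within distance 5 of $\Sigma$. Lemma 1 and a count of paths show that $\mathcal U$ is almost surely finite.

Let $i^*$ be the lexicographically largest element of $\mathcal U$. Then $i^*+e_1$ is deep $+$, so $i^*$ is not deep. Let $\Gamma\subseteq\mathcal U$ be the contour containing $i^*$. The unique unbounded component of its complement contains $i^*+e_1$, and so has sign $+$. If $0\notin\Gamma$, a path in $\mathcal U$ from 0 to $\Gamma$ shows that the component containing 0 has sign $-$.

Write $K$ and $M$ for the unions of the components of signs $+$ and $-$. The blocks of $K$ and $M$ adjacent to $\Gamma$ are deep. Block 0 does not have label $+$, and no block with $|i|>L$ has label $-$. Therefore
$$\operatorname{dist}(0,K)\ge6,\qquad\operatorname{dist}(K,M)\ge11,\qquad M\subseteq\{i:|i|\le L-5\}.\tag{10}$$
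Since $\Gamma$ is connected and contains or surrounds 0, there are at most $C^k$ possible pairs $(\Gamma,M)$ with $|\Gamma|=k$.

### 4.2 Coupling construction

Fix a possible pair $(\Gamma,M)$, and let $\mathcal E$ be the event that it is selected. From $\omega$ construct columns $\omega'$ as follows:

(I) keep the columns in $K$;

(II) translate the columns in $M$ by $Re_1$;

(III) draw the remaining $|\Gamma|$ columns afresh, with their laws under $\mathbb P_{\eta'}$.

By (10), the kept and translated columns have the patterns prescribed by $\eta'$. Thus $\omega'$ has law $\mathbb P_{\eta'}$, and it is independent of the old columns in $\Gamma$. Let $\mathcal G$ be the event that all the fresh columns are favourable. It is independent of $\omega$, and by Lemma 3,
$$\mathbb P(\mathcal G)\ge e^{-C\varepsilon J|\Gamma|}.\tag{11}$$

**Lemma 5.** *Let $r_\Gamma$ be the number of rough blocks of $\omega$ in $\Gamma$. On $\mathcal E\cap\mathcal G$,*
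$$\log\frac{W(\omega)}{W(\omega')}\le-cJ|\Gamma|+CJr_\Gamma+C\delta n|\Sigma\cap\Gamma|+\delta\sum_{i\in\Gamma}(N_i-4n)_+,\tag{12}$$
*where the right side refers to $\omega$.*

*Proof.* The 5-neighbourhood of the shadow of an attached cluster is connected and contains no deep block. It therefore lies entirely in $\Gamma$, in $K$, or in $M$. The fresh columns have no bad cells at levels 0 and 1. Consequently the attached clusters of $\omega'$ are exactly those of $\omega$ in $K$ and the translates of those in $M$.

Let $K^1$ and $M^1$ be the 1-neighbourhoods of $K$ and $M$. Pair each old block $i\in K^1$ with the new block $i$, and each old block $i\in M^1$ with the new block $i+e_1$. By (10), this pairing is one-to-one, and paired blocks have the same pattern up to the translation. Call the unpaired blocks the *old core* and the *new core*. The two cores have the same size, at most $|\Gamma|$, and the same sum of the $\mu_i$.

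*Pairs away from $\Gamma$.* If the old block has distance at least 2 from $\Gamma$, the two weights are equal. This follows from Lemma 2 and the translation invariance of $\beta$.

*Pairs near $\Gamma$.* There are at most $C|\Gamma|$ remaining pairs. In each, the old block is within distance 1 of a deep block. Both blocks are regular unless $|i|\ge L'$. The fresh columns have the largest possible values of $s$. So, on these blocks,
$$\sigma'(\xi)\ge\sigma(\xi)>0\ \text{ for }i\in K^1,\qquad \sigma'(\xi+Re_1)\ge-\sigma(\xi)>0\ \text{ for }i\in M^1,$$
where $\sigma'$ is computed from $\omega'$. Hence the deficit does not increase. By (8), each regular pair contributes at most $C\varepsilon J$ to the left side of (12).

*The cores.* A block of the new core and all its neighbours are fresh, and $\eta'$ has no block of type $-$. Its deficit is thus $O(\varepsilon)$, and it is regular unless $|i|\ge L'$. In the old core all deficits are non-negative. The old core contains at least $11^{-d}|\Gamma|$ blocks with label 0, and the regular ones among them have deficit at least $c$.

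*Irregular blocks.* A block considered in the last two steps with $|i|\ge L'$ lies within distance 6 of $\Sigma\cap\Gamma$. Any other irregular block in those steps belongs to the old core, and is within distance 2 of $\Sigma\cap\Gamma$ or of a rough block in $\Gamma$.

For the at most $Cr_\Gamma$ blocks which are irregular only through roughness, we use $\log W_i\le J$. For the other at most $C|\Sigma\cap\Gamma|$ blocks, we use the last sentence of Lemma 4. The new blocks involved, and the old ones outside $\Gamma$, have good cells at level 0. These blocks therefore cost at most $C\delta n$ each, in addition to the last sum in (12).

Adding the contributions gives (12), since the errors $C\varepsilon J|\Gamma|$ are absorbed for small $\varepsilon$. $\square$

*Proof of Proposition 1.* Define $\Sigma_\Gamma$ like $\Sigma$, but using only the bad cells in the columns of $\Gamma$. Then $\Sigma_\Gamma\subseteq\Sigma$ always, and $\Sigma_\Gamma=\Sigma\cap\Gamma$ on $\mathcal E$. Let $\Xi$ be the sum of the last three terms of (12), with $\Sigma_\Gamma$ in place of $\Sigma\cap\Gamma$. It depends only on the old columns in $\Gamma$.

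We bound $\mathbb Ee^\Xi$ using three estimates. By Lemma 3, for small $\varepsilon$,
$$\mathbb Ee^{3CJr_\Gamma}\le(1+e^{3CJ-cJ/\varepsilon})^{|\Gamma|}\le2^{|\Gamma|}.$$
By Lemma 1, for small $\delta$,
$$\mathbb Ee^{3C\delta n|\Sigma_\Gamma|}\le\sum_{A\subseteq\Gamma}e^{(3C\delta-c_2)n|A|}\le2^{|\Gamma|}.$$
Finally, the $N_i$ are independent, and each is dominated by $n$ plus a Poisson variable of mean $n$. So $\mathbb Ee^{3\delta(N_i-4n)_+}\le2$. Hölder's inequality now gives $\mathbb Ee^{\Xi}\le2^{|\Gamma|}$.

By Lemma 5 and the independence in the coupling,
$$\mathbb P(\mathcal G)\,\mathbb E_\eta[W;\mathcal E]\le e^{-cJ|\Gamma|}\,\mathbb E[e^\Xi W(\omega')]\le(2e^{-cJ})^{|\Gamma|}\phi(\eta').$$
Insert (11) and sum over $(\Gamma,M)$. This gives
$$\phi(\eta)\le\phi(\eta')\sum_{k\ge1}\big(Ce^{-(c-C\varepsilon)J}\big)^k.$$
We have $c-C\varepsilon>0$, and $J\to\infty$ as $R\to\infty$. The sum is thus at most $1/10$ for large $R$, uniformly in $L$ and $L'$. $\square$

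### 4.3 Proof of Theorem 1

Suppose that $\kappa$ is Gibbs, and take $V=B_0\cup B_{e_1}$ and $k=2n$ in (2). Choose $r$ so large that the right side of (2) is at most $1/10$ whenever $z$ is obtained from a subset of $\mathbb Z^d$ by displacements of size less than $1/4$. Then choose $L$ with $Q_{r+2}\subseteq\bigcup_{|i|\le L}B_i$.

We first dispose of the points outside $\Lambda$. Let $\Psi=\sum_{\zeta\in X_0\setminus\Lambda}\psi(|\zeta|)$. We claim that, for large $L'$,
$$\mathbb P(\Psi>1/10\mid X_0\cap\Lambda=x)\le1/2\tag{13}$$
for all $x$ with at most $\lambda(\Lambda)$ points.

On the lattice, $\Psi$ is uniformly small for large $L'$. In the continuum, let $\psi_*$ be the supremum of $\psi(|\zeta|)$ outside $\Lambda$, which we may assume to be positive. Monotonicity and integrability give $\psi_*\lambda(\Lambda)\to0$. If $N$ is the number of forced proposals, then $(1-\delta)^N\le W\le(1+\delta)^N$, and $N$ is independent of the proposals outside $\Lambda$. By (5) and the exponential Markov inequality, the probability in (13) is at most
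$$\exp\Big(Cq\lambda(\Lambda)-\frac1{10\psi_*}+\frac{2q}{\psi_*}\int_{\Lambda^c}\psi(|\zeta|)\,d\zeta\Big).$$
This tends to 0, which proves (13).

Now let $y\subset V$ have at most $k$ points, and let $z\subset\Lambda\setminus V$ be as in the first paragraph. Integrate the conditional density of $y$ over those configurations outside $\Lambda$ for which $\Psi\le1/10$. By (2) and (13), for almost all such $(y,z)$,
$$e^{-1/5}\,w(z)\,e^{-H_V(y|z\cap Q_r)}\le\phi(y\cup z)\le2e^{1/5}\,w(z)\,e^{-H_V(y|z\cap Q_r)},$$
where $w(z)$ does not depend on $y$. Since $\phi>0$ and $2e^{2/5}<3$, the ratio $\phi(y_0\cup z)/\phi(y_1\cup z)$ is within a factor 3 of a quantity determined by $y_0$, $y_1$ and $z\cap Q_r$. Changing $z$ outside $Q_r$ therefore changes the ratio by a factor of at most 9, apart from null sets.

Proposition 1 exhibits a change by a factor of at least 100. On the lattice this is a contradiction. In the continuum, displace the points slightly, using the same displacements for the points which the configurations share. By Remark (c), the factor exceeds 9 on a set of displacements of positive measure, which is again a contradiction. $\square$

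## 5 More general rates

The only symmetry used above is translation invariance, so the rates need no exact tuning.

**Theorem 2.** *In the lattice case with $d\ge2$, choose the parameters as in Section 3.1. Consider any translation invariant spin-flip system whose rate at $\xi$ depends only on the configuration in $\xi+Q_{2R}$, and differs from the flip rate given by (3) by at most $e^{-2n}$. Its rates are strictly positive, it has a unique equilibrium distribution, and this distribution is not Gibbs.*

*Proof.* Positivity is clear. The system is generated by the proposals of Section 2.1 with an acceptance probability $p(x,\xi)$ satisfying $|p-\beta/q|\le e^{-2n}$. The total influence in (iii) grows by $O(qne^{-2n})$, so Remark (b) still applies.

Declare each proposal *wild*, independently, with probability $e^{-n}$. Accept a wild proposal if
$$U\le\beta/q+e^n(p-\beta/q),$$
where the right side lies in $[0,1]$. Apply (1) to the other proposals. This produces the acceptance probability $p$.

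Define sure and forced proposals as before, and give a forced wild proposal its likelihood ratio as weight. This weight is at most $1+\delta+qe^{-n}\le1+2\delta$, and (5) remains valid.

Add to (G2) the requirement that no wild proposal is alive in the cell. The probability that column $i$ has a wild birth during $I_k\cup I_{k+1}$ is $O(qn^2e^{-n})$. We include this event among the failure events in the proof of Lemma 1, which then holds as before.

Every unforced wild proposal is suspect. An unforced proposal which is not suspect has no living wild proposal within its range. So Lemma 2 holds with the same proof. Lemma 3 is unchanged.

The weights in a column with a good cell at level 0 still have their original form. The only change in Lemma 4 is therefore that $\delta N_i$ becomes $2\delta N_i$. This doubles the last term of (12), whose exponential moment obeys the same bound for small $\delta$. The rest of Section 4 applies without change. $\square$

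**Remarks:**

(d) The range $R$ grows as the interaction becomes weaker. This is why Theorem 1 is consistent with the expansions of Maes & Netočný (2002). It shows that their kind of smallness condition cannot be replaced by the usual contraction condition (iii).

(e) Theorem 2 gives an open set of non-Gibbsian systems. It does not show that such systems are dense. We also make no claim about dimension one, nearest neighbour or attractive rates, or discontinuities at typical configurations.
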